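# State Dimension and Learning Rate in Model-free State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the state of an unknown multi-output linear system can be estimated when the designer assigns a state-space realisation to each system. We study stable, minimum-phase Gaussian ARMAX systems with white input, $\ell$ outputs, lag $\nu$ and known McMillan degree $n$. Realisations are scaled so that their observability matrices have norm at most one. Errors are averaged over a smooth, compactly supported prior that is positive on an explicit family of systems. With $N<\nu\ell$ states, the best mean-square error after $k$ samples has order $k^{-1/2}$ for $N=n$, $k^{-1}\log k$ for $N=n+1$, and $k^{-1}$ for $N\ge n+2$. We find the order of every higher moment as well. All of them have the parametric rate exactly when $N\ge\nu\ell$. For minimal realisations we also find the exact mean-square constant, which is the value of a least-area problem in the Fisher metric.

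## I. Introduction

A model-free state estimator must choose the coordinates of the state that it estimates. For scalar ARMAX systems, Fu [1] chooses the observable-canonical realisation and argues that the error covariance $\Sigma_k$ then tends to zero although the parameters are unknown. That paper closes by asking how this can be extended to more general systems. We study the extension to several outputs, optimising over both the realisation and the estimator.

Output prediction can be learned with polylogarithmic regret [2]. The state can be learned at a nearly parametric rate up to an unspecified similarity transformation [3]. If the coordinates are imposed by nature, the regret is linear [4]. The problem in [1] lies between the last two, because the coordinates are definite but the designer selects them.

It is classical that multivariable systems have no continuous minimal canonical form [5], [6]. The underlying topology is studied in [7], and identification theory works around it with overlapping parametrisations [8]. Related effects are known in equivariant learning [9] and for normalised cointegration estimators [10]. To our knowledge, none of this work determines the error of the best realisation, or how much each extra state reduces it.

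Under the assumptions of Section II, we obtain:

- matching upper and lower bounds on the average $q$-th moment of the error, for every state dimension $N\ge n$ and every $q\ge2$;
- for each $N$, one realisation rule and one estimator that attain all these rates;
- the exact asymptotic mean-square error of the best minimal realisation.

Several tools are borrowed. Predictions were used as states by Akaike [11]. The topological step is a standard Stiefel–Whitney computation [12]. Our logarithm is analogous to the energy of a Ginzburg–Landau vortex [13], and the passage from finite differences to area follows the ideas of [14], [15].

## II. Problem Statements

### A. System Model

Fix integers $m\ge0$ and $1\le\nu\le n\le\nu\ell$. The system is

$$x_{k+1}=Ax_k+B_1u_k+B_2w_k,\qquad y_k=Cx_k+w_k,\qquad x_0=0,\tag{1}$$

with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^\ell$. The measured input $u_k\sim\mathcal N(0,I_m)$ and the noise $w_k\sim\mathcal N(0,\Omega)$ are independent white sequences. Put

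$$B=[B_1\ B_2],\qquad F=A-B_2C,\qquad O=\mathrm{col}\{C,CA,\dots,CA^{\nu-1}\}.$$

Let $\Theta$ be the open set of all $\theta=(A,B,C,\Omega)$ such that $A$ and $F$ are stable, $\Omega>0$, $(A,B)$ is controllable and $O$ has rank $n$. These are vector ARMAX systems of lag $\nu$ and McMillan degree $n$, whose block observable-canonical form has $\nu\ell$ states. For $\nu=n$, the rank condition is ordinary observability.

Write $\eta_k=\mathrm{col}\{u_k,y_k\}$. The record at time $k$ is $Y=\mathrm{col}\{\eta_{k-1},\dots,\eta_0\}$, with law $\mathbb P_\theta=\mathcal N(0,\Gamma_\theta)$. Since $x_{k+1}=Fx_k+B\eta_k$,

$$x_k=X_\theta Y,\qquad X_\theta=[B\ \ FB\ \cdots\ F^{k-1}B].\tag{2}$$

A known model therefore gives zero error, as in [1]. The prediction vector $z_k=Ox_k$ does not depend on the state basis.

We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and set $\delta=k^{-1/2}$. The letters $c,c'$ denote small positive constants. These, and the constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$, are independent of $k$. In lower bounds they are also independent of the realisation and the estimator.

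**Lemma 1.** *The following hold uniformly over $k\ge n$ and over any compact subset of $\Theta$.*

*(a) All eigenvalues of $\Gamma_\theta$, $X_\theta X_\theta^T$ and $O^TO$ are $\asymp1$.*

*(b) In operator norm, $\Gamma_\theta$ and $X_\theta$ are Lipschitz in $\theta$ and have bounded first and second derivatives.*

*(c) For each real $a$, $\log\mathbb E_\theta[(d\mathbb P_{\theta'}/d\mathbb P_\theta)^a]\lesssim k|\theta-\theta'|^2$ when $|\theta-\theta'|$ is below a constant depending on $a$. In particular, the total variation distance is at most $1/4$ when $|\theta-\theta'|\le c\delta$.*

Appendix A contains the proof.

### B. Formulation of Model-free State Estimation

A *realisation rule* of dimension $N\ge n$ is a Borel map $\theta\mapsto(\mathbf A,\mathbf B,\mathbf C)$, with $\mathbf A$ of size $N\times N$, such that $\mathbf C\mathbf A^j\mathbf B=CA^jB$ for all $j\ge0$. It must take the same value at parameters related by a similarity transformation. Canonical forms are examples. No continuity is assumed.

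The state to be estimated is given by

$$\xi_{k+1}=\mathbf A\xi_k+\mathbf B\,\mathrm{col}\{u_k,w_k\},\qquad\xi_0=0.$$

Let $\mathbf O=\mathrm{col}\{\mathbf C,\dots,\mathbf C\mathbf A^{\nu-1}\}$, so that $\mathbf O\xi_k=z_k$. The past noise is a linear function of $Y$. Hence

$$\xi_k=\Xi_\theta Y,\qquad\mathbf O\,\Xi_\theta=OX_\theta,\tag{3}$$

where $\Xi_\theta$ depends only on the similarity class of $\theta$.

Shrinking the state would make any error small, so a scale must be fixed. We call a rule *normalised* if $\|\mathbf O\|\le1$ for all $\theta$. Any rule becomes normalised when its state is multiplied by the scalar $\|\mathbf O\|$.

An estimator is a Borel function $\hat\xi_k$ of $Y$. Its error is $\varepsilon_k=\xi_k-\hat\xi_k$, and $\Sigma_k=\mathbb E_\theta[\varepsilon_k\varepsilon_k^T]$. Given a prior $\mu$, define

$$R_k(N,q)=\inf\int\mathbb E_\theta|\varepsilon_k|^q\,d\mu(\theta),\tag{4}$$

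where the infimum is over all normalised rules of dimension $N$ and all estimators. Thus $R_k(N,2)$ is the least average of $\mathrm{tr}\,\Sigma_k$.

### C. Test Family and Prior

Fix $n_1,\dots,n_\nu\in\{1,\dots,\ell\}$ with sum $n$, and let $e_1,\dots,e_\ell$ be the standard basis of $\mathbb R^\ell$. For unit vectors $v_i\in\mathrm{span}\{e_{n_i},\dots,e_\ell\}$, put

$$C_i=[e_1\ \cdots\ e_{n_i-1}\ v_i],\qquad V=\mathrm{diag}\{C_1,\dots,C_\nu\}.$$

Then $V^TV=I_n$. The *test family* $\theta_0(v)$, where $v=(v_1,\dots,v_\nu)$, is

$$A=\mathrm{diag}\Big\{\frac{i}{4\nu}I_{n_i}\Big\}_{i=1}^{\nu},\quad C=[C_1\ \cdots\ C_\nu],\quad B_1=0,\quad B_2=\frac{C^T}{4\nu},\quad\Omega=I.\tag{5}$$

Here $\|A\|\le1/4$ and $\|F\|\le1/2$. The matrix $O$ is an invertible block Vandermonde matrix times $V$, so it has rank $n$. Controllability follows by transposition. Hence $\theta_0(v)\in\Theta$.

**Assumption 1.** The prior $\mu$ has a smooth Lebesgue density with compact support $\mathcal K\subset\Theta$, and this density is positive on the test family.

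**Example 1.** For $n=\nu=1$ and $\ell=2$, the test family is

$$x_{k+1}=\tfrac14x_k+\tfrac14v^Tw_k,\qquad y_k=vx_k+w_k,\qquad|v|=1.$$

The vectors $v$ and $-v$ describe the same system. A normalised scalar rule therefore has $\xi_k=S(v)x_k$ with $|S|\ge1$ and $S(-v)=-S(v)$, so $S$ must jump somewhere on the circle. The data locate $v$ only to within about $k^{-1/2}$, which suggests an average squared error of that order. The two-dimensional state $vx_k$ has no jump.

## III. Learning Rates for Each State Dimension

Define

$$r=\begin{cases}N-n+1,&n\le N<\nu\ell,\\ \infty,&N\ge\nu\ell.\end{cases}$$

**Theorem 1.** *Under Assumption 1, for every $N\ge n$ and real $q\ge2$, as $k\to\infty$,*

$$R_k(N,q)\asymp\begin{cases}k^{-q/2},&q<r,\\ k^{-q/2}\log k,&q=r,\\ k^{-r/2},&q>r.\end{cases}\tag{6}$$

*For each $N$, a single rule, independent of $k$ and $q$, attains these rates with Algorithm 1 below.*

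Taking $q=2$ and summing over time gives the following orders.

| State dimension | Best average $\mathrm{tr}\,\Sigma_k$ | Sum over $k\le T$ |
|---|---|---|
| $N=n<\nu\ell$ | $k^{-1/2}$ | $\sqrt T$ |
| $N=n+1<\nu\ell$ | $k^{-1}\log k$ | $\log^2T$ |
| $N\ge\min\{n+2,\nu\ell\}$ | $k^{-1}$ | $\log T$ |

A scalar system has $n=\nu\ell$, so the setting of [1] belongs to the last row.

### A. Lower Bound

Suppose first that $N<\nu\ell$. Since $r\le\nu\ell-n$, we can choose integers $0\le r_i\le\ell-n_i$ with sum $r$. Restrict each $v_i$ to a great sphere $S^{r_i}$, and let $M=\prod_iS^{r_i}$.

For $s\in\{\pm1\}^\nu$, write $sv=(s_1v_1,\dots,s_\nu v_\nu)$. Then $V(sv)=V(v)D_s$, where the diagonal matrix $D_s$ has $s_i$ in the position of the column $v_i$ and ones elsewhere.

**Lemma 2.** *If $T:M\to\mathbb R^{N\times n}$ is continuous and $T(sv)=T(v)D_s$ for all $s$ and $v$, then some $T(v)$ has a nonzero kernel.*

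*Proof.* Identifying $(v,g)$ with $(sv,D_sg)$ in $M\times\mathbb R^n$ gives a vector bundle over $\prod_i\mathbb{RP}^{r_i}$. It is the sum of the $\nu$ tautological line bundles and a trivial bundle. The mod 2 cohomology ring of the base is $\mathbb Z_2[a_1,\dots,a_\nu]/(a_i^{r_i+1})$, and the total Stiefel–Whitney class is $\prod_i(1+a_i)$ [12].

If every $T(v)$ were injective, the map $(v,g)\mapsto T(v)g$ would embed this bundle in a trivial bundle of rank $N$. By the Whitney product formula, its complement would have total class

$$\prod_i(1+a_i+\dots+a_i^{r_i}).$$

The term of degree $r$ is $\prod_ia_i^{r_i}\ne0$. This is impossible for a bundle of rank $N-n=r-1$. ∎

The test family has prior measure zero, so we thicken it. For matrices $\psi=(\Psi_1,\Psi_2,\Psi_3,\Psi_4)$ of compatible sizes, with $\Psi_4$ symmetric, let

$$\theta_\psi(v)=\theta_0(v)+(V^T\Psi_1V,\ V^T\Psi_2,\ \Psi_3V,\ \Psi_4).$$

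The parameters $\theta_\psi(sv)$ and $\theta_\psi(v)$ are related by the similarity $D_s$.

Take $v$ uniform on $M$ and $\psi$ uniform on a small closed ball. For fixed $v$, the perturbation is a linear map of $\psi$ whose adjoint is an isometry. Hence $\theta_\psi(v)$ has a bounded density, supported where the density of $\mu$ is bounded below. It follows that

$$\int f\,d\mu\gtrsim\mathbb E_\psi\mathbb E_v f(\theta_\psi(v))\qquad\text{for all Borel }f\ge0.\tag{7}$$

It therefore suffices to prove a bound that is uniform in $\psi$. We fix $\psi$ and index quantities by $v$.

The matrix $\Xi_\theta$ may be very large, so we truncate it. Let $\mathrm{clip}(\cdot)$ replace every singular value greater than one by one. This is the Frobenius projection onto the convex set $\{\|U\|\le1\}$, so it is 1-Lipschitz in Frobenius norm. For $U_\theta=\mathrm{clip}(\Xi_\theta)$ we have

$$\|U_\theta\|_F\le\sqrt N,\qquad|U_\theta y|\gtrsim|X_\theta y|\quad\text{for all vectors }y.\tag{8}$$

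To check the second bound, write $y=y'+y''$, where $y'$ is the projection of $y$ onto the right singular vectors that were clipped. Then $|U_\theta y|^2=|y'|^2+|\Xi_\theta y''|^2$. Lemma 1 gives $|y'|\gtrsim|X_\theta y'|$. Normalisation and (3) give $|\Xi_\theta y''|\gtrsim|X_\theta y''|$.

**Lemma 3.** *If $\theta,\theta'\in\mathcal K$ and $|\theta-\theta'|\le c\delta$, then*

$$\mathbb E_\theta|\varepsilon_k|^q+\mathbb E_{\theta'}|\varepsilon_k|^q\gtrsim\|U_\theta-U_{\theta'}\|_F^q.$$

*Proof.* Let $\Delta=\|\Xi_\theta-\Xi_{\theta'}\|_F\ge\|U_\theta-U_{\theta'}\|_F$. Some row of $\Xi_\theta-\Xi_{\theta'}$ has norm at least $\Delta/\sqrt N$. Its product with $Y$ is Gaussian with standard deviation $\gtrsim\Delta$. Thus $|(\Xi_\theta-\Xi_{\theta'})Y|\ge2c'\Delta$ with $\mathbb P_\theta$-probability at least $3/4$.

On that event, $\hat\xi_k$ is at least $c'\Delta$ away from one of $\Xi_\theta Y$ and $\Xi_{\theta'}Y$. Lemma 1(c) now gives

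$$\mathbb P_\theta(|\varepsilon_k|\ge c'\Delta)+\mathbb P_{\theta'}(|\varepsilon_k|\ge c'\Delta)\ge\tfrac12,$$

and the claim follows. ∎

Let $v^0$ be uniform on $M$, and let $v^t$ be the geodesic through $v^0$ whose velocity is uniform in the unit tangent ball. The geodesic flow preserves this distribution, so $(v^t)_{t\in\mathbb R}$ is stationary. It is also symmetric under time reversal. Define

$$\bar U_t(v)=\mathbb E[U_{v^t}\mid v^0=v],\qquad\mathcal E(t)=\mathbb E\|U_{v^t}-U_{v^0}\|_F^q.$$

The next lemma says that every rule is rough at every scale.

**Lemma 4.** *For $0<t\le1$, $\ \mathbb E_v\|U_v-\bar U_t(v)\|_F^q\gtrsim t^r$.*

*Proof.* Given $v^0=v$, the point $v^t$ has density $t^{-r}J(v,\cdot)$ on the ball of radius $t$ about $v$. Here $J$ is a fixed function, smooth at distances below $\pi$. Moving the centre by $t'\le t$ changes the ball by a set of volume $O(t't^{r-1})$ and changes $J$ by $O(t')$. Since $U$ is bounded, $\bar U_t$ is Lipschitz with constant $O(1/t)$.

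We have $\bar U_t(sv)=\bar U_t(v)$ and $X_{sv}=D_sX_v$. Lemma 2 therefore applies to $T(v)=\bar U_t(v)X_v^T$. It gives a point $v_*$ and a unit vector $g$ such that $\bar U_t(v_*)y=0$, where $y=X_{v_*}^Tg$.

Let $v$ be within $ct$ of $v_*$. Then $|\bar U_t(v)y|\lesssim c$. By (8) and Lemma 1,

$$|U_vy|\gtrsim|X_{v_*}X_{v_*}^Tg|-O(c)\gtrsim1,\qquad|y|\lesssim1.$$

For small $c$, it follows that $\|U_v-\bar U_t(v)\|_F\gtrsim1$ on this ball. The ball has measure $\asymp t^r$. ∎

*Proof of the lower bound in Theorem 1.* For $q\ge2$, vectors in a Euclidean space satisfy Clarkson's inequality

$$|a+b|^q+|a-b|^q\le2^{q-1}(|a|^q+|b|^q).$$

Take $a=U_{v^t}-U_{v^0}$ and $b=U_{v^0}-U_{v^{-t}}$. The mean of $a-b$ given $v^0=v$ is $2(\bar U_t(v)-U_v)$. Stationarity and Jensen's inequality give

$$\frac{\mathcal E(t)}{t^q}\ge\frac{\mathcal E(2t)}{(2t)^q}+\frac{\mathbb E_v\|U_v-\bar U_t(v)\|_F^q}{t^q}.\tag{9}$$

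Apply Lemma 3 to the pair $(v^0,v^{c\delta})$, iterate (9), and use Lemma 4:

$$\mathbb E_v\mathbb E_{\theta_\psi(v)}|\varepsilon_k|^q\gtrsim\mathcal E(c\delta)\gtrsim\delta^q\sum_{j\ge0:\,2^jc\delta\le1}(2^j\delta)^{r-q}.$$

The last expression has order $\delta^q$, $\delta^q\log(1/\delta)$ or $\delta^r$ according as $q<r$, $q=r$ or $q>r$. With (7), this settles $N<\nu\ell$.

For $N\ge\nu\ell$ we use a different family. Fix one test system, add a small perturbation $\psi$ to its parameters, and then add $(b\cos v)I$ to $A$. Here $b>0$ is small and $v$ is an angle on $M=S^1$. Statements (7)–(9) and Lemma 3 remain valid.

Let $k>N$, and let $X_v^\flat$ consist of the first $N+1$ blocks of $X_v$. Choose a nonzero row of $B$. The corresponding row of $X_v^\flat$ is a polynomial in $b\cos v$ whose $j$-th block has degree exactly $j-1$. Its values therefore span a space of dimension $N+1$. Hence the $(N+1)$-th largest eigenvalue of $\mathbb E_v[X_v^{\flat T}X_v^\flat]$ is positive, uniformly in $\psi$ by compactness.

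The matrix $\bar U=\mathbb E_vU_v$ has only $N$ rows. It therefore annihilates a unit vector $y$ in the span of the top $N+1$ eigenvectors, padded with zeros. By (8),

$$\mathbb E_v\|U_v-\bar U\|_F^2\ge\mathbb E_v|U_vy|^2\gtrsim1.$$

For $\pi\le t\le2\pi$, the law of $v^t$ given $v^0$ dominates half the uniform law. Thus $\mathcal E(t)\gtrsim1$ on this interval. Iterating (9) until the interval is reached gives $\mathcal E(c\delta)\gtrsim\delta^q$. Lemma 3 and (7) complete the proof. ∎

### B. Rate-optimal State Estimation

Let $\gamma(\theta)$ collect the stationary autocovariances of $\eta$ at lags $0,\dots,2n$. Define

$$d(\theta,\theta')=|\gamma(\theta)-\gamma(\theta')|,\qquad z_k(\theta)=OX_\theta Y,\qquad\Pi_\theta=OO^+,$$

where $O^+=(O^TO)^{-1}O^T$. All three depend only on similarity classes.

Let $W_\theta\in\mathbb R^{N\times\nu\ell}$ be any Borel function of the similarity class with $W_\theta^TW_\theta=\Pi_\theta$. It defines a rule

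$$(\mathbf A,\mathbf B,\mathbf C)=(W_\theta OAO^+W_\theta^T,\ W_\theta OB,\ CO^+W_\theta^T).\tag{10}$$

This rule has $\xi_k=W_\theta z_k$ and $\mathbf O=W_\theta^T$, so it is normalised.

To choose $W_\theta$, fix $G\in\mathbb R^{N\times\nu\ell}$ with $\|G\|\le1$. Let $\sigma(\theta)$ be the $n$-th singular value of $G\Pi_\theta$. If $\sigma(\theta)>0$, obtain $W_\theta$ by replacing the nonzero singular values of $G\Pi_\theta$ by one. Otherwise, take as its rows the Gram–Schmidt basis of the columns of $\Pi_\theta$, padded with zero rows.

For $N\ge\nu\ell$ we take $G=\mathrm{col}\{I,0\}$, so that $\sigma\equiv1$. For $N<\nu\ell$, almost every $G$ will do.

**Algorithm 1 (Model-free State Estimation).** At time $k$:

- Form $\hat\gamma$ from $k^{-1}\sum_{t=j}^{k-1}\eta_t\eta_{t-j}^T$, $j=0,\dots,2n$.
- Take a Borel choice of $\hat\theta\in\mathcal K$ minimising $|\gamma(\hat\theta)-\hat\gamma|$.
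- Return $\hat\xi_k=W_{\hat\theta}\,z_k(\hat\theta)$.

We make no claim about the computational cost of the second step.

**Lemma 5.** *For each compact subset of $\Theta$, there is a function $\beta$ of $Y$, with each moment bounded uniformly in $k$ and $\theta$, such that on this subset*

$$|z_k(\theta)|\lesssim\beta,\qquad|z_k(\theta)-z_k(\theta')|\lesssim\beta\,d(\theta,\theta'),\qquad\|\Pi_\theta-\Pi_{\theta'}\|\lesssim d(\theta,\theta').$$

*Moreover, $\mathbb E_\theta\,d(\hat\theta,\theta)^a\lesssim\delta^a$ on $\mathcal K$ for each $a\ge1$.*

Appendix B contains the proof.

**Lemma 6.** *If $N<\nu\ell$, then for almost every $G$, $\ \mu\{\sigma\le t\}\lesssim t^r$ for $0<t\le1$.*

*Proof.* Consider the map $(G,\theta,g)\mapsto GOg\in\mathbb R^N$, where $g\in S^{n-1}$. It is a submersion because $Og\ne0$. By the parametric transversality theorem [16], for almost every $G$, zero is a regular value of $(\theta,g)\mapsto GOg$. For such $G$, the set $\{|GOg|\le t\}$ has volume $O(t^N)$ in the compact set $\mathcal K\times S^{n-1}$.

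If $\sigma(\theta)\le t$, then $|GOg|\lesssim t$ on a spherical cap of radius $t$. This cap has measure $\gtrsim t^{n-1}$. Fubini's theorem gives $t^{n-1}\mu\{\sigma\le t\}\lesssim t^N$. ∎

*Proof of the upper bound in Theorem 1.* Let $\sigma=\sigma(\theta)>0$. If $\|\Pi_\theta-\Pi_{\theta'}\|\le\sigma/2$, then $\sigma(\theta')\ge\sigma/2$. In that case

$$W_\theta=\mathrm{clip}(2G\Pi_\theta/\sigma),\qquad W_{\theta'}=\mathrm{clip}(2G\Pi_{\theta'}/\sigma).$$

Use the Lipschitz property of clipping in this case, and $\|W_\theta-W_{\theta'}\|\le2$ otherwise. With Lemma 5, this gives

$$\|W_\theta-W_{\theta'}\|\lesssim\min\{1,d(\theta,\theta')/\sigma\}.$$

Next,

$$|\varepsilon_k|\le\|W_\theta-W_{\hat\theta}\|\,|z_k(\theta)|+|z_k(\theta)-z_k(\hat\theta)|.$$

Since $\sigma\le1$, Lemma 5 and the Cauchy–Schwarz inequality yield

$$\mathbb E_\theta|\varepsilon_k|^q\lesssim\min\{1,\delta/\sigma(\theta)\}^q.\tag{11}$$

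This settles $N\ge\nu\ell$. For $N<\nu\ell$, Lemma 6 bounds the average of (11) by a constant times

$$\int_0^1t^{q-1}\min\{1,(\delta/t)^r\}\,dt,$$

which has the order stated in (6). ∎

### C. Roles of the Prior and the Normalisation

By (11), each fixed system with $\sigma(\theta)>0$ is eventually learned at the parametric rate. The slower rates come from systems close to a discontinuity of the rule.

The rates (6) are also the minimax rates over $\mathcal K$ if the rule may be drawn at random and revealed to the estimator. The lower bound follows by conditioning on the draw. For the upper bound, draw $G$ uniformly from $\{\|G\|\le1\}$. Then $\mathbb P(|GOg|\le t)\lesssim t^N$ uniformly in $\theta\in\mathcal K$ and $g\in S^{n-1}$. The cap argument gives $\mathbb P(\sigma(\theta)\le t)\lesssim t^r$, and (11) applies.

The term $k^{-r/2}$ also persists without normalisation, when the error is measured by its effect on the predicted outputs.

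**Proposition 1.** *Under Assumption 1, let $n\le N<\nu\ell$ and $q\ge2$. For $k\ge n$, every rule, normalised or not, and every estimator satisfy*

$$\int\mathbb E_\theta|\mathbf O\varepsilon_k|^q\,d\mu\gtrsim k^{-r/2}.$$

*Proof.* Use the family $\theta_\psi(v)$ on $\prod_iS^{r_i}$, and write $\mathbb E^v$ for expectation under $\theta_\psi(v)$. Let $\mathbf 1$ be the indicator of $\{|\hat\xi_k|\le K\}$. By compactness of $M$, we can take $K$ so large that $\mathbb E^v[\mathbf 1YY^T]\ge cI$ for all $v$.

Lemma 2 applies to $T(v)=\mathbb E^v[\mathbf 1\hat\xi_kY^T]X_v^T$. It gives $v_*$ and a unit vector $g$ such that $\zeta=\mathbf 1Y^TX_{v_*}^Tg$ satisfies $\mathbb E^{v_*}[\hat\xi_k\zeta]=0$.

For $v$ within $c'\delta$ of $v_*$, Lemma 1 gives $g^TX_v\mathbb E^{v_*}[Y\zeta]\gtrsim1$. Hence

$$1\lesssim\big|\mathbb E^{v_*}[(O_vX_vY-\mathbf O_v\hat\xi_k)\zeta]\big|=\Big|\mathbb E^v\Big[\mathbf O_v\varepsilon_k\,\zeta\,\frac{d\mathbb P_{v_*}}{d\mathbb P_v}\Big]\Big|\lesssim\big(\mathbb E^v|\mathbf O_v\varepsilon_k|^2\big)^{1/2}.$$

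The last step uses Hölder's inequality and Lemma 1(c) with $a=4$. These $v$ have measure $\asymp\delta^r$, so (7) gives the result. ∎

## IV. Optimal Minimal Realisations

We now take $N=n$ and $q=2$, and identify the constant in front of $k^{-1/2}$.

### A. A Least-area Problem

The similarity classes in $\Theta$ form a smooth manifold $\mathcal M$ [8]. Locally, one selects $n$ independent rows of $O$ and takes the representative in which they form the identity. A *chart* will mean a coordinate patch on such a set of representatives.

Let $\mathsf f_\theta$ be the spectral density of $\eta$. The Fisher information per sample converges, locally uniformly, to Whittle's form [8]

$$h^T\mathcal I_\theta h=\frac1{4\pi}\int_{-\pi}^{\pi}\mathrm{tr}\big[(\mathsf f_\theta^{-1}\partial_h\mathsf f_\theta)^2\big]\,d\omega.$$

This form is positive definite, and $d$ is locally equivalent to coordinate distance (Appendix B). Gradients, volumes and areas below refer to the Riemannian metric $\mathcal I$.

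Let $p$ be the density, with respect to Riemannian volume, of the prior induced on $\mathcal M$. It is smooth and compactly supported. Let $\lambda(\theta)>0$ be the $n$-th largest eigenvalue of the stationary covariance of $z_k$.

Call a function on $\Theta$ *odd* if the change of basis $x\mapsto Tx$ multiplies it by $\mathrm{sign}\det T$. Its expressions in two charts agree up to a locally constant sign. Its zero set, its absolute value and the length of its gradient are therefore defined on $\mathcal M$. A *wall* is the zero set of a smooth odd function that has zero as a regular value. Put

$$\mathcal A=\inf_{\text{walls }\mathcal S}\int_{\mathcal S}\lambda\,p\ d\,\mathrm{area}.$$

**Theorem 2.** *Under Assumption 1,*

$$\lim_{k\to\infty}\sqrt k\,R_k(n,2)=\frac4{\sqrt\pi}\,\mathcal A.$$

*Rules that do not depend on $k$ come arbitrarily close to this limit.*

By Theorem 1, $\mathcal A>0$ exactly when $n<\nu\ell$. The proof constructs nearly optimal rules, which reflect the state direction of least variance across a wall of nearly least weighted area.

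We start from an identity for the posterior variance. Draw $\theta\sim\mu$ and $Y\sim\mathbb P_\theta$. Then draw $\theta'$ from the posterior, independently of $\theta$ given $Y$. For any rule and estimator,

$$\int\mathrm{tr}\,\Sigma_k\,d\mu\ge\tfrac12\,\mathbb E|(\Xi_\theta-\Xi_{\theta'})Y|^2,\tag{12}$$

with equality for the posterior mean when the right side is finite.

In a chart, write $\theta'=\theta+\delta h$. Let $\kappa(h\mid Y)$ be the posterior density of $h$, and let $\varphi_\theta$ be the density of $\mathcal N(0,2\mathcal I_\theta^{-1})$. For every covector $a$,

$$\int|a^Th|\,\varphi_\theta(h)\,dh=\frac2{\sqrt\pi}\,(a^T\mathcal I_\theta^{-1}a)^{1/2}.\tag{13}$$

**Lemma 7.** *Uniformly over bounded $h$, all matrices $H$, and $\theta$ in a compact subset of a chart on which $p>0$,*

$$\mathbb E_\theta\big[|HY|^2\kappa(h\mid Y)\big]=(1+o(1))\,\varphi_\theta(h)\,\mathbb E_\theta|HY|^2.$$

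Appendix C contains the proof.

### B. Proof of the Lower Bound

*Step 1: the cost of reversing orientation.* A normalised minimal rule has $\xi_k=S_\theta x_k$, where $S_\theta$ is invertible and $|S_\theta g|\ge|Og|$ for all $g$. Its orientation $\chi=\mathrm{sign}\det S_\theta$ is odd.

Suppose that $\chi(\theta)\ne\chi(\theta')$ in a chart, where $\theta'=\theta+\delta h$ and $h$ is bounded. By Lemma 1,

$$\mathbb E_\theta[\Xi_{\theta'}Y\mid x_k]=S'x_k,\qquad S'=S_{\theta'}(I+O(\delta)).$$

For large $k$, the matrix $S_\theta^{-1}S'$ has negative determinant, so it has a negative eigenvalue. A corresponding eigenvector $g$ satisfies

$$|(S_\theta-S')g|=|S_\theta g|+|S'g|\ge(2-O(\delta))\,|Og|.$$

In a basis where $O^TO=I$, the covariance of $x_k$ is at least $(\lambda-o(1))I$. Conditional Jensen's inequality therefore gives

$$\mathbb E_\theta|(\Xi_\theta-\Xi_{\theta'})Y|^2\ge4\lambda(\theta)-o(1),\tag{14}$$

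uniformly over normalised rules.

*Step 2: passage to the limit.* Take rules and estimators within $o(\delta)$ of optimal, along a subsequence on which $\sqrt kR_k(n,2)$ tends to its lower limit. This limit is finite by Theorem 1. Let $\chi_k$ be the orientations of these rules.

Let $\mathcal V_i$ be finitely many disjoint open sets, each with compact closure inside a chart and inside $\{p>0\}$. For each $L$, (12), (14) and Lemma 7 give

$$\sqrt kR_k(n,2)+o(1)\ge\sum_i\int_{\mathcal V_i}\int_{|h|\le L}\lambda(\theta)\,\frac{|\chi_k(\theta+\delta h)-\chi_k(\theta)|}{\delta}\,\varphi_\theta(h)\,dh\,d\mu.\tag{15}$$

Mollify $\chi_k$ at scale $\delta$ in a chart. By (15), the result is locally bounded in $W^{1,1}$ and differs from $\chi_k$ by $O(\delta)$ locally in $L^1$. Rellich's theorem and a diagonal argument give a further subsequence with $\chi_k\to\chi$ locally in $L^1$ on $\{p>0\}$. The limit is odd, takes the values $\pm1$, and has locally bounded variation. Write $|\nabla\chi|$ for its total variation measure.

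For fixed $h$, the signed difference quotients in (15) converge to $\partial_h\chi$ as distributions. Apply lower semicontinuity of total variation, and then Fatou's lemma in $h$. Let $L\to\infty$ and use (13). Finally, let the sets $\mathcal V_i$ exhaust $\{p>0\}$ up to a $|\nabla\chi|$-null set. We obtain

$$\liminf_{k\to\infty}\sqrt kR_k(n,2)\ge\frac2{\sqrt\pi}\int\lambda p\,|\nabla\chi|.\tag{16}$$

*Step 3: comparison with smooth walls.* Multiply $\chi$ by a smooth cutoff of $p/\tau$ that is zero for $p\le\tau$ and one for $p\ge2\tau$. This increases the weighted variation by at most a constant times $\int_{0<p\le2\tau}|\nabla p|$, which vanishes as $\tau\to0$. Now mollify in charts and join the results by a partition of unity. We obtain smooth odd functions $f_j$ with $|f_j|\le1$ such that

$$|f_j|\to1\ \text{in }\mu\text{-measure},\qquad\limsup_j\int\lambda p\,|\nabla f_j|\le\int\lambda p\,|\nabla\chi|.$$

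Let $\mathbf o(\theta)$ be the vector of $n\times n$ minors of $O$, scaled to unit length. It is smooth and odd. Let $\Phi$ be the standard normal distribution function, let $0<\alpha<1$, and let $a$ be a standard Gaussian vector. Define the odd functions

$$\tilde f_j=\Phi^{-1}\Big(\frac{1+(1-\alpha)f_j}2\Big),\qquad f=\tilde f_j-a^T\mathbf o.$$

By parametric transversality, $\{f=0\}$ is almost surely a wall. At each point, $f$ has density $\Phi'(\tilde f_j)$ at zero. The Kac–Rice formula [17] gives

$$\mathbb E\int_{f=0}\lambda p\ d\,\mathrm{area}=\int\lambda p\,\Phi'(\tilde f_j)\,\mathbb E\big[|\nabla f|\ \big|\ f=0\big]\,d\,\mathrm{vol}.$$

Since $|\mathbf o|=1$, the gradient of $a^T\mathbf o$ is independent of its value. Also, $\Phi'(\tilde f_j)|\nabla\tilde f_j|\le\frac12|\nabla f_j|$. Hence

$$\mathcal A\le\frac12\int\lambda p\,|\nabla f_j|+O\Big(\int\Phi'(\tilde f_j)\,d\mu\Big).$$

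As $j\to\infty$, the last integral tends to $\Phi'(\Phi^{-1}(1-\alpha/2))$, which vanishes as $\alpha\to0$. Thus $\int\lambda p|\nabla\chi|\ge2\mathcal A$. Together with (16), this proves the lower bound. ∎

### C. Proof of the Upper Bound

*Step 1: construction of the rule.* Fix a wall $\mathcal S=\{f=0\}$ and $\alpha>0$. Cover a compact neighbourhood of the support of $p$ by finitely many open chart balls. Choose them so that their boundary spheres and $\mathcal S$ meet pairwise transversally. Only this neighbourhood matters below.

At each point, use the first ball that contains it. Set $W=(O^TO)^{-1/2}O^T$ in that chart, and change the sign of the first row where $f<0$. The rule (10) then has orientation $\mathrm{sign}f$. It is smooth, with bounded derivative, away from $\mathcal S$ and the spheres.

Cover all but area $\alpha$ of these hypersurfaces by finitely many disjoint closed discs that lie in them and avoid their intersections. Take the discs in $\mathcal S$ small enough that each carries a smooth unit vector field $g\in\mathrm{range}\,\Pi_\theta$ for which $g^Tz_k$ has stationary variance at most $\lambda+\alpha$.

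Let $W_\pm$ be the one-sided limits of $W$ on a disc, and put

$$W_*=\begin{cases}W_-(I-2gg^T),&\text{on a disc in }\mathcal S,\\ W_-,&\text{on a disc in a sphere.}\end{cases}$$

In both cases $W_*$ and $W_+$ have the same orientation, so $W_*W_+^T\in SO(n)$. The disc is contractible and $SO(n)$ is connected. Hence this map is smoothly homotopic to the constant $I$.

Multiply $W$ on the left by the homotopy, in a thin collar on the $+$ side of the disc. This changes the limit $W_+$ to $W_*$ and leaves the opposite face of the collar unchanged. Take the collars disjoint, with total lateral area at most $\alpha$.

The new $W$ is locally Lipschitz, with a uniform constant, outside a set $\mathcal J$ consisting of two parts:

- the discs in $\mathcal S$, across which the jump of $Wz_k$ has limiting mean square at most $4(\lambda+\alpha)$;
- a compact remainder of area at most $2\alpha$, contained in finitely many smooth hypersurfaces.

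*Step 2: its error.* Use the posterior mean, so that (12) is an equality. The pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law. Comparing both parameters with $\hat\theta$ in Lemma 5 shows that $d(\theta,\theta')$ is $O(\delta)$ in every $L^a$. We may therefore replace $z_k(\theta')$ by $z_k(\theta)$ at an $L^2$ cost of $O(\delta)$. This is negligible against $\sqrt\delta$, so it remains to bound

$$\tfrac12\,\mathbb E|(W_\theta-W_{\theta'})z_k(\theta)|^2.\tag{17}$$

Let $d_{\mathcal J}(\theta)=\min\{1,d(\theta,\mathcal J)\}$. We have $\|W_\theta-W_{\theta'}\|\lesssim d(\theta,\theta')$ unless

$$d(\theta,\theta')\ge c\max\{d_{\mathcal J}(\theta),d_{\mathcal J}(\theta')\}.\tag{18}$$

Pairs that violate (18) contribute $O(\delta^2)$. Note also that $\mu\{d_{\mathcal J}\le t\}\lesssim t$. Fix a large $L$ and a small $\tau$, and divide the pairs satisfying (18) into three groups.

First, suppose $d(\theta,\theta')>L\delta$. One of the two points is at least $d(\theta,\theta')/2$ from $\hat\theta$. By symmetry, Lemma 5 and Markov's inequality, these pairs contribute

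$$\lesssim\int\frac{\delta^2}{\max\{L\delta,d_{\mathcal J}\}^2}\,d\mu\lesssim\frac\delta L.$$

Second, suppose $d(\theta,\theta')\le L\delta$ and $p(\theta)\le\tau$. Then $\theta$ lies within $O(L\delta)$ of $\mathcal J$, so these pairs contribute $O(L\tau\delta)$.

For the remaining pairs, Lemma 7 replaces the posterior density of $h$ by $(1+o(1))\varphi_\theta(h)$. The integrand is $O(\delta^2)$ unless the segment from $\theta$ to $\theta+\delta h$ meets $\mathcal J$. For fixed $h$, consider the segments that meet an area element with unit normal $\mathbf n$. Their starting points fill a volume $(\delta|\mathbf n^T\mathcal I_\theta h|+o(\delta))\,d\,\mathrm{area}$. By (13), these pairs contribute at most

$$\frac\delta2\cdot\frac2{\sqrt\pi}\Big(\int_{\mathcal S}4(\lambda+\alpha)\,p\ d\,\mathrm{area}+O(\alpha)\Big)+o(\delta).$$

The constant in $O(\alpha)$ does not depend on the construction, because $\|W\|=1$.

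Let $k\to\infty$, $\tau\to0$, $L\to\infty$ and $\alpha\to0$, in this order. Taking the infimum over $\mathcal S$ completes the proof of Theorem 2. ∎

## V. Conclusion

Under Assumption 1, the scalar picture of [1] extends to several outputs at the parametric rate with a normalised minimal realisation only when $n=\nu\ell$. Otherwise, the best such realisation has an average mean-square error of order $k^{-1/2}$, with the constant given by Theorem 2. Two extra states always restore the order $k^{-1}$. Restoring the parametric rate for every moment requires $\nu\ell$ states, the size of the block observable-canonical form.

These limits concern coordinates that are determined by the system. They do not restrict output prediction, for which Lemma 5 gives the parametric rate, or methods that report a data-dependent basis together with the estimate. We have not determined the exact constant for $N=n+1$, nor treated closed-loop data.

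## Appendix A: Proof of Lemma 1

On a compact subset of $\Theta$, there is $\rho<1$ with $\|A^j\|+\|F^j\|\lesssim\rho^j$. The identity

$$A^j-A'^j=\sum_{i<j}A^i(A-A')A'^{\,j-1-i}$$

and the product rule bound the Lipschitz constants and the first two derivatives of these powers by $O(j^2\rho^j)$.

Put $\bar C=\mathrm{col}\{0,C\}$. The map from $(u_t,w_t)_{t<k}$ to $Y$ is block triangular Toeplitz, with blocks $I$ and $\bar CA^{j-1}B$. Its inverse has blocks $I$ and $-\bar CF^{j-1}B$. The norm of such a matrix is at most the sum of the norms of these blocks. This proves the claims about $\Gamma_\theta$.

The same estimates give the upper bounds for $X_\theta$. The pair $(F,B)$ is controllable because $F=A-B\bar C$. Compactness then gives the lower bounds for $X_\theta X_\theta^T$ and $O^TO$.

For (c), let $t_i$ be the $k(m+\ell)$ eigenvalues of $\Gamma_\theta^{-1}\Gamma_{\theta'}$. They satisfy $|t_i-1|\lesssim|\theta-\theta'|$. Gaussian integration gives

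$$\mathbb E_\theta\big[(d\mathbb P_{\theta'}/d\mathbb P_\theta)^a\big]=\prod_i\big[t_i^{a-1}(a+(1-a)t_i)\big]^{-1/2}.$$

Each factor is $1+O((t_i-1)^2)$, which proves the moment bound. The total variation bound follows from the case $a=2$ and the Cauchy–Schwarz inequality. ∎

## Appendix B: Proof of Lemma 5

We use one observation twice. Let $\Delta_j$ be the difference of two impulse responses of order $n$, with all poles in a fixed disc of radius less than one. By the Cayley–Hamilton theorem, $\Delta_j$ obeys a recursion of order $2n$ with these poles as characteristic roots. The corresponding companion matrices form a compact set of stable matrices. Hence, for some $\rho<1$,

$$\|\Delta_j\|\lesssim\rho^j\max_{1\le i\le2n}\|\Delta_i\|.\tag{19}$$

For $j\ge1$, the stationary autocovariances are $\gamma_j=\bar CA^{j-1}\mathbb E[x_{t+1}\eta_t^T]$. By (19),

$$\sum_{j\ge0}\|\gamma_j(\theta)-\gamma_j(\theta')\|\lesssim d(\theta,\theta').\tag{20}$$

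Let $Z_j=OF^{j-1}B$ and $Z=[Z_1\ Z_2\ \cdots]$. For the stationary process, $\sum_jZ_j\eta_{t-j}$ is the projection of $\mathrm{col}\{y_t,\dots,y_{t+\nu-1}\}$ onto the past of $\eta$. Thus $Z\mathcal T=\mathcal H$, where $\mathcal T$ is the covariance operator of the past and $\mathcal H$ is the cross-covariance.

As in Appendix A, $\mathcal T\ge cI$. By (20), $\mathcal T$ and $\mathcal H$ are Lipschitz with respect to $d$, so $Z$ is too. A second use of (19) gives

$$\|Z_j(\theta)-Z_j(\theta')\|\lesssim\rho^j\,d(\theta,\theta').\tag{21}$$

The two bounds on $z_k$ follow with $\beta=\sum_{j=1}^k\rho^j|\eta_{k-j}|$.

The matrix $H=[Z_1\ \cdots\ Z_n]$ has the same range as $O$, and its pseudo-inverse $H^+$ is bounded. With primes denoting values at $\theta'$,

$$(I-\Pi')\Pi=(I-\Pi')(H-H')H^+.$$

This is $O(d(\theta,\theta'))$, and the same holds with the two parameters exchanged. The bound on the projectors follows from $\Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi)$.

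The covariance of $x_t$ converges geometrically, so $\hat\gamma$ has bias $O(1/k)$. Each entry of $\hat\gamma$ is a quadratic form in $Y$ whose matrix has Frobenius norm $O(\delta)$. By Lemma 1(a) and the equivalence of moments of Gaussian quadratic forms, its centred $L^a$ norm is $O(\delta)$. Finally, $d(\hat\theta,\theta)\le2|\hat\gamma-\gamma(\theta)|$. ∎

These estimates also give the facts used in Section IV-A. If $d(\theta,\theta')=0$, the two systems have the same predictor and innovation covariance. By minimality they are similar.

Next, suppose $\partial_h\gamma=0$ in a chart. By (21), every $\partial_hZ_j$ vanishes. The selected rows of $Z_j$ are $F^{j-1}B$, so controllability forces the derivatives of $B$, $F$ and $O$ to vanish. Those of $C$ and $A$ then vanish, and by (20) so does that of the prediction error covariance $\Omega$. Hence $h=0$.

Thus $\gamma$ is an injective immersion of $\mathcal M$, and $d$ is locally equivalent to coordinate distance. Since $h^T\mathcal I_\theta h=0$ implies $\partial_h\gamma=0$, the form $\mathcal I_\theta$ is positive definite.

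## Appendix C: Proof of Lemma 7

By summing over rows and rescaling, we may assume that $HY$ is a scalar of unit variance. Uniformity follows if we prove the claim along arbitrary sequences of such $H$ and convergent sequences of $\theta$ and $h$.

Put $\zeta=\Gamma_\theta^{-1/2}Y$ and $E_i=\Gamma_\theta^{-1/2}(\partial_i\Gamma_\theta)\Gamma_\theta^{-1/2}$. By Lemma 1,

$$\Gamma_\theta^{-1/2}\Gamma_{\theta+\delta h}\Gamma_\theta^{-1/2}=I+\delta\sum_ih_iE_i+O(\delta^2)$$

in operator norm. The Fisher information per sample is $\mathrm{tr}(E_iE_j)/(2k)$, and it tends to $\mathcal I_{ij}$. Expanding the likelihood ratio $\Lambda(h)=d\mathbb P_{\theta+\delta h}/d\mathbb P_\theta$ gives

$$\log\Lambda(h)=h^T\Delta-\tfrac12h^T\mathcal Ih+o_P(1),\qquad\Delta_i=\tfrac\delta2(\zeta^TE_i\zeta-\mathrm{tr}E_i).\tag{22}$$

Indeed, the higher-order terms have mean $O(k\delta^3)$ and variance $O(k\delta^4)$.

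Diagonalise any linear combination of the $\delta E_i$. Its eigenvalues tend to zero uniformly, so the explicit Gaussian characteristic function shows that $(\Delta,HY)$ converges in law to $\mathcal N(0,\mathcal I)\otimes\mathcal N(0,1)$.

We next control the posterior tails. Let $d_0=\dim\mathcal M$, and let $\mathcal B$ be the event $d(\hat\theta,\theta)\le L\delta/2$. It has $\mathbb P_\theta$-probability $1-O(1/L)$. By Lemma 5,

$$\begin{aligned}\mathbb E_\theta\Big[\mathbf 1_{\mathcal B}\int_{d(\theta,\theta')>L\delta}\frac{d\mathbb P_{\theta'}}{d\mathbb P_\theta}\,d\mu(\theta')\Big]&=\int_{d(\theta,\theta')>L\delta}\mathbb P_{\theta'}(\mathcal B)\,d\mu(\theta')\\&\lesssim\int_{d(\theta,\theta')>L\delta}\Big(\frac{\delta}{d(\theta,\theta')}\Big)^{d_0+1}d\mu(\theta')\lesssim\frac{\delta^{d_0}}L.\end{aligned}$$

After division by $\delta^{d_0}$, this part of the denominator in Bayes' formula is negligible as $L\to\infty$.

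For bounded $h$, both $\Lambda(h)$ and $\exp(h^T\Delta)$ have bounded second moments when $k$ is large. We may therefore integrate the exponential of (22) over bounded sets of $h$. The prior density is continuous and positive at $\theta$. It follows that $\kappa(h\mid Y)$ differs by $o_P(1)$ from the density of $\mathcal N(\mathcal I^{-1}\Delta,\mathcal I^{-1})$ at $h$. Under the limit law of $\Delta$, this density has mean $\varphi_\theta(h)$.

Finally, restricting the denominator to $|h'|\le1$ and applying Jensen's inequality gives

$$\kappa(h\mid Y)\lesssim\Lambda(h)\int_{|h'|\le1}\Lambda(h')^{-1}\,dh'.$$

By Lemma 1(c), the right side is bounded in $L^2$ for large $k$. Hence $(HY)^2\kappa(h\mid Y)$ is uniformly integrable, and its mean converges to $\varphi_\theta(h)$. ∎
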